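\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\numberwithin{equation}{section}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\M}{\mathcal M}
\newcommand{\eff}{\mathrm{eff}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\pf}[1]{\bigskip\noindent\textbf{\emph{#1}}\par\smallskip\noindent}

\begin{document}

\begin{center}
{\large\bf A WATER-FILLING LAW FOR OPTIMAL TWO-LEVEL\\[2pt] FACTORIAL EXPERIMENTS WITH BINARY RESPONSE}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quotation}\small
\begin{center}{\it Abstract:}\end{center}
\noindent We determine the limiting form of the locally D-optimal design for the $2^k$ experiment with binary response when the number $q$ of parameters is proportional to $2^k$. For typical assumed values, the optimal proportion at a point with variance $v$ is asymptotically $(1-\tau v)_+/q$, where $\tau$ solves one scalar equation. This holds for all the usual links under a combinatorial condition on the model. The condition cannot be dropped, and it is satisfied by the models with all interactions up to a given order. We also find the limiting efficiency of the uniform design. For these models it is one whenever the effects are bounded in norm and mostly of low order, however unequal the variances are.

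\medskip\noindent{\it Key words and phrases:} D-optimality, full factorial design, generalized linear model, interaction, leverage, uniform design, water-filling.
\end{quotation}

\section{Introduction}

When the response in a factorial experiment is binary, the design points carry unequal amounts of information, and the experimenter must decide how far to depart from equal replication. We study this question for the complete $2^k$ experiment under a generalized linear model with interactions. The criterion is D-optimality at assumed parameter values, in the sense of Chernoff (1953).

Mandal, Yang and Majumdar (2010) treated the $2^2$ main-effects model. They found the optimal allocation in special cases, showed that a point is dropped when its variance is large enough, and proved that otherwise the uniform design loses at most about $5.5\%$. For general $k$ they bounded the efficiency of the uniform design from below by the ratio of the smallest variance to the largest. Two questions remained for the general experiment: what is the optimal allocation, and how efficient is the uniform design?

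Tong, Volkmer and Yang (2014) completed the $2^2$ case and solved the models with $2^k-1$ parameters. Yang, Mandal and Majumdar (2016) gave optimality conditions for any $k$, identified when a saturated design is optimal, and developed numerical algorithms. For first-order models in quantitative factors, explicit solutions are known when one factor is unbounded (Yang, Zhang and Huang (2011)) and when the region is a ball (Radloff and Schwabe (2023)). We know of no formula, exact or asymptotic, for the optimal allocation when both the model and its complement contain many effects.

We answer both questions in the limit $k\to\infty$, for typical assumed values. Let the model have $q$ parameters, with $q/2^k\to\alpha\in(0,1)$, and let $v_x$ be the reciprocal of the information weight of the point $x$. In the simplest case the answer is
\begin{equation}\label{wf}
p_x=\frac{(1-\tau v_x)_+}{q},\qquad\text{with $\tau$ chosen so that }\sum_xp_x=1 .
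\end{equation}
Following Shannon's (1949) rule for allocating power, we call this \emph{water-filling}. It involves the model only through $q$. We show that every D-optimal design approaches (\ref{wf}) in total variation. If the low-order effects are not negligible, the same rule applies within each stratum that they define. If they dominate, it reduces to the uniform design.

The proofs are related to the asymptotic freeness of diagonal matrices and Fourier projections; see Tulino, Caire, Shamai and Verd\'u (2010), Farrell (2011), and Anderson and Farrell (2014). The functional in our formula for the criterion is the one that free probability predicts, and similar scalar equations describe robust scatter estimators in high dimension (Couillet, Pascal and Silverstein (2015)). The closest results are those of Kunisky (2023) and of Dudeja and Bakhshizadeh (2022). The first takes a deterministic $N\times N$ projection with off-diagonal entries of size $N^{-1/2+o(1)}$ and an independent Bernoulli diagonal. The second lets the diagonal depend on a Gaussian signal but chooses Hadamard columns at random. Neither covers our problem. Here the columns are fixed, the off-diagonal entries can be of order $(\log N)^{-1/2}$, the weights are functions of the linear predictor, and the design is optimized after the weights are known.

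Section 2 sets out the notation and assumptions. Section 3 gives the water-filling law and shows that its condition on the model is needed. Section 4 is about the uniform design. Section 5 treats the standard hierarchical models and models with few parameters, and Section 6 contains a discussion. All proofs not given in the text are in the Appendix.

\section{Preliminary Setup}

The $N=2^k$ design points are $x\in\{-1,1\}^k$, multiplied coordinatewise, and $\av f=N^{-1}\sum_xf_x$. An \emph{effect} is a set $S\subseteq\{1,\dots,k\}$, with order $|S|$ and contrast $\chi_S(x)=\prod_{i\in S}x_i$. The product $ST$ of two effects is their symmetric difference. A \emph{model} $\M$ is a set of $q$ effects. Its $N\times q$ matrix of contrasts $X$ satisfies $X'X=NI$. Put $\alpha_k=q/N$ and $P=XX'/N$.

An observation at $x$ has weight $w_x=\nu(\eta_x)$ and variance $v_x=1/w_x$, where $\eta_x=\sum_S\beta_S\chi_S(x)$ and $\nu$ is determined by the link. For the logit link, $1/\nu(\eta)=2+2\cosh\eta$. We allow $\nu$ to be any bounded, continuous, positive function. Some statements also use one of the conditions
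\begin{equation}\label{link}
\inf\nu=0,\qquad\qquad|\log\nu(\eta)|\le Ke^{K|\eta|}.
\end{equation}
Both hold for the logit, probit, log-log and complementary log-log links. Here and below $K$ is a fixed constant.

A design is a probability vector $\mathbf p=(p_x)$. Its D-criterion and efficiency are
\[
\phi(\mathbf p)=|X'\diag(p_xw_x)X|^{1/q},\qquad \eff(\mathbf p)=\phi(\mathbf p)/\max\phi .
\]
The uniform design is $\mathbf p_u$. By the equivalence theorem, a D-optimal design $\mathbf p^*$ has $p_x^*\le1/q$ for all $x$ (Yang, Mandal and Majumdar (2016)).

Two quantities describe the model. Let $r(U)$ be the fraction of $S\in\M$ with $SU\in\M$. Let
\[
\gamma=\Pr(S_1S_2S_3\in\M)-\alpha_k ,
\]
where $S_1,S_2,S_3$ are drawn independently and uniformly from $\M$. Write $\rho=q^{-1}\sum_{S\in\M}\chi_S$, so that $P_{xy}=\alpha_k\rho(xy)$ and $\rho^2=q^{-1}\sum_Ur(U)\chi_U$. Since $\sum_Ur(U)=q$, Parseval's identity gives
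\begin{equation}\label{pars}
\alpha_k\sum_z\rho(z)^2\chi_U(z)=r(U),\qquad
\gamma=\alpha_k\sum_{z\ne\mathbf 1}\rho(z)^4=\frac1{\alpha_kN}\sum_U\{r(U)-\alpha_k\}^2 .
\end{equation}
Thus $\gamma\ge0$. It equals $1-\alpha_k$ if $\M$ is closed under products, and $1/36$ for the $2^2$ main-effects model.

We consider a sequence of experiments with $k\to\infty$. The assumed values are written as $\beta=\mu+b$, so that $\eta_x=m_x+Z_x$ with $m=\sum_S\mu_S\chi_S$ and $Z=\sum_Sb_S\chi_S$. We assume the following.

\begin{description}
\item[(A1)] The vector $\mu$ is nonrandom, $\sum_S\mu_S^2\le K$, and $\sum_S\mu_S^2\{1-r(S)\}\to0$.
\item[(A2)] $b_S=s_S\xi_S$, where the $\xi_S$ are independent with mean $0$, variance $1$ and $E\exp(\xi_S^2/K)\le2$. The constants $s_S\ge0$ satisfy $s_S^2\le K/q$ and $\sum_Ss_S^2=\sigma^2$ for a fixed $\sigma\ge0$.
\end{description}

\noindent An intercept always satisfies (A1). In the standard models with $\alpha_k$ bounded away from zero, so does any bounded vector of effects of order $o(k)$; see Section 5. Condition (A2) gives the meaning of ``typical''. It covers normal and uniform draws. It also covers arbitrary magnitudes $s_S\le(K/q)^{1/2}$ with random signs, in which case our conclusions hold for all but a vanishing fraction of the sign patterns. The design is always chosen with $\beta$ known.

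In a generalized linear model $\beta_S=0$ for $S\notin\M$, but the proofs do not need this. If all $N$ of the $b_S$ are $N(0,1/N)$, then the $Z_x$ are independent standard normal variables. With $\nu=\Phi/4$ the weights are then independent and uniform on $(0,1/4)$, as in the simulations of Mandal, Yang and Majumdar (2010). Throughout, $G$ denotes a standard normal variable.

\section{D-Optimal $2^k$ Designs}

In this section and the next, $\alpha_k\to\alpha\in(0,1)$ unless stated otherwise.

\subsection{The water-filling law}

For real $m$, let $\tau(m)>0$ be the unique solution of
\begin{equation}\label{level}
E\Big(1-\frac{\tau}{\nu(m+\sigma G)}\Big)_+=\alpha .
\end{equation}
The function $\tau$ is continuous. Define
\[
\pi_x=\{1-\tau(m_x)v_x\}_+,\qquad p_x^\epsilon=\frac{\pi_x+\epsilon\alpha}{\sum_y(\pi_y+\epsilon\alpha)}\quad(\epsilon>0).
\]
The design $\mathbf p^\epsilon$ is water-filling with a small share of the runs spread over all points.

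\begin{theorem}\label{main}
Assume {\rm(A1)} and {\rm(A2)}, and suppose that $\gamma\to0$ or $\sigma=0$.
\begin{enumerate}
\item[(i)] For every $\epsilon>0$, $\ \eff(\mathbf p^\epsilon)\ge(1+\epsilon)^{-1}-o_P(1)$.
\item[(ii)] If $\sigma>0$ and $\inf\nu=0$, then, uniformly over all D-optimal designs $\mathbf p^*$,
\[
\sum_x\Big|p_x^*-\frac{\pi_x}q\Big|\to0\quad\text{in probability}.
\]
\end{enumerate}
\end{theorem}

\noindent By (i), $\eff(\mathbf p^\epsilon)\to1$ in probability if $\epsilon=\epsilon_k$ tends to zero slowly enough. By (ii), the optimal proportion falls linearly with the variance and vanishes beyond $1/\tau(m_x)$. Part (ii) needs $\sigma>0$. For instance, if the weights are equal and all model effects have order below $k/2$, then both the full factorial and a half fraction are optimal.

\begin{corollary}\label{emp}
If $\mu$ consists of a fixed intercept only, then Theorem \ref{main} remains true with $\tau(m_x)$ replaced by the solution $\hat\tau$ of $\sum_x(1-\hat\tau v_x)_+=q$. This is rule (\ref{wf}).
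\end{corollary}

\noindent The rule can be accurate for small $k$, although the theorem does not guarantee this. In the $2^2$ main-effects model with variances $(3,2,1,1)$ it gives $(4,5,6,6)/21$. A comparison with the exact solution of Mandal, Yang and Majumdar (2010) shows that this design is $99.4\%$ efficient, against $97.7\%$ for $\mathbf p_u$.

\subsection{The condition on the model}

The condition $\gamma\to0$ is necessary for the law to hold generally, even within the logit model with normal effects.

\begin{theorem}\label{nec}
Suppose that $\liminf\gamma>0$. Take the logit link, $\mu=0$, independent $b_S\sim N(0,\sigma^2/q)$ for $S\in\M$, and $b_S=0$ otherwise. Then conclusions {\rm(i)} and {\rm(ii)} of Theorem \ref{main} both fail for every sufficiently small $\sigma>0$.
\end{theorem}

\subsection{Leverages}

Theorem \ref{main} rests on a limit law for leverages. For a positive vector $d$, put $D=\diag(d)$ and $H(d)=D^{1/2}X(X'DX)^{-1}X'D^{1/2}$, and let $h_x(d)=H(d)_{xx}$.

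\begin{theorem}\label{lev}
Assume {\rm(A1)} and {\rm(A2)}, and suppose that $\gamma\to0$ or $\sigma=0$. Let $d_x=g(m_x,Z_x)$ with $g$ continuous and positive. Define $t(m)>0$ by
\[
E\frac{g(m,\sigma G)}{g(m,\sigma G)+t(m)}=\alpha .
\]
Then $\big\langle\,|h_x(d)-d_x/\{d_x+t(m_x)\}|\,\big\rangle\to0$ in probability.
\end{theorem}

\noindent This explains the form of the answer. The equivalence theorem requires $h_x=qp_x$ when $d_x=p_xw_x$. Substituting $h_x=d_x/(d_x+t)$ gives $p_x=1/q-tv_x$ on the support.

\section{Efficiency of the uniform design}

For a bounded random variable $Y\ge0$, define
\[
\Lambda(Y)=\frac1\alpha\Big[\inf_{t>0}\{E\log(Y+t)-(1-\alpha)\log t\}+\alpha\log\alpha+(1-\alpha)\log(1-\alpha)\Big].
\]
With $w=\nu(m+\sigma G)$ and $\tau=\tau(m)$, put
\[
\Lambda_u(m)=\Lambda(w),\qquad
\Lambda_*(m)=\frac1\alpha\Big[E\log\max(w,\tau)-(1-\alpha)\log\frac\tau{1-\alpha}\Big].
\]

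\begin{theorem}\label{unif}
Under the assumptions of Theorem \ref{main},
\[
\log\eff(\mathbf p_u)=\av{\Lambda_u(m_x)-\Lambda_*(m_x)}+o_P(1),
\]
and $\Lambda_u(m)-\Lambda_*(m)\le-E(1-w/\tau)_+$. If also $m_x\equiv\beta_0$ is fixed and the second condition in (\ref{link}) holds, then $\log\phi(\mathbf p_u)\to\Lambda_u(\beta_0)$ and $\log\max\phi\to\Lambda_*(\beta_0)$ in probability.
\end{theorem}

\noindent For example, take independent weights uniform on $(0,1/4)$ and $\alpha=1/2$. Then $u=4\tau$ solves $u(1-\log u)=1/2$, so $u\approx0.187$. The $18.7\%$ of points with the largest variances receive a vanishing share of the runs, and the efficiency of $\mathbf p_u$ tends to about $0.858$.

If $\sigma>0$ and $\inf\nu=0$, Theorem \ref{unif} shows that the loss of $\mathbf p_u$ stays bounded away from zero. For $\sigma=0$ there is no loss in the limit. This statement involves no randomness and no condition on $\gamma$.

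\begin{corollary}\label{smooth}
Suppose that $\liminf\alpha_k>0$. For any $\beta$ with $\sum_S\beta_S^2\le K$ and $\sum_S\beta_S^2\{1-r(S)\}\to0$, we have $\eff(\mathbf p_u)\to1$.
\end{corollary}

\noindent To see this, pass to a subsequence on which $\alpha_k\to\alpha$. If $\alpha<1$, apply Theorem \ref{main}(i) with $\sigma=0$. Then $\pi_x\equiv\alpha$, so $\mathbf p^\epsilon=\mathbf p_u$ for every $\epsilon$. If $\alpha=1$, use $\eff(\mathbf p_u)\ge\alpha_k$, which follows from $p_x^*\le1/q$.

The corollary is in the spirit of Szeg\H o's theorem on Toeplitz determinants. It applies in cases where the bound $\min w_x/\max w_x$ tends to zero. An example is the logit link with all main effects equal to $k^{-1/2}$, no true interactions, and a fitted model containing all effects of order at most $k/2$.

\section{Standard models and models with few parameters}

The assumptions are easy to interpret for the usual hierarchical models.

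\begin{theorem}\label{order}
Let $\M=\{S:|S|\le\ell\}$, where $1\le\ell=\ell(k)\le k$ is arbitrary. Then $\gamma\to0$. Moreover, for $|S|<k$,
\[
1-r(S)\le\frac1{2\alpha_k}\Big(\frac{|S|}{k-|S|}\Big)^{1/2}.
\]
\end{theorem}

\noindent So if $\alpha_k$ is bounded away from zero, (A1) holds for every bounded $\mu$ whose effects of order above $\theta k$ have vanishing sum of squares for each $\theta>0$.

When $\ell$ is fixed, $\alpha_k\to0$. In this simpler regime the runs can all be placed where the weight is nearly maximal.

\begin{theorem}\label{few}
Suppose that $\alpha_k\to0$, $\gamma\to0$, $m_x\equiv\beta_0$ is fixed, {\rm(A2)} holds with $\sigma>0$, and the second condition in (\ref{link}) holds. Then, in probability,
\[
\phi(\mathbf p_u)\to E\nu(\beta_0+\sigma G),\qquad\max\phi\to\sup\nu .
\]
For each $0<\tau<\sup\nu$ and all small $\epsilon>0$, the design proportional to $(1-\tau v_x)_++\epsilon$ has $\phi\ge\tau-o_P(1)$.
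\end{theorem}

\noindent With a fixed intercept and $\sigma>0$, Theorems \ref{unif} and \ref{few} and the bound $\eff(\mathbf p_u)\ge\alpha_k$ give the limiting efficiency of the uniform design for the usual links and every choice of $\ell(k)$ for which $\alpha_k$ converges.

\section{Discussion}

Mandal, Yang and Majumdar (2010) advised giving more runs to points of small variance. Our results say how many, and they also qualify the advice. In a model with many parameters, differences in variance caused by low-order effects should be ignored, because the model needs its share of runs in every stratum of $m_x$. Only differences within a stratum are worth exploiting, and for these the right response is linear with a cutoff. The design $\mathbf p^\epsilon$ does this without leaving any point out, at an asymptotic loss of at most $\epsilon$.

The results are asymptotic, and the proof of Theorem \ref{lev} gives no rate. They also do not cover every $\beta$. Assumed values concentrated on effects of order $\theta k$, with $0<\theta<1/2$, satisfy neither (A1) nor (A2) in the standard models. We do not know the limiting design in that case, or when $\alpha_k\to0$ and $\sigma$ grows with $k$.

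\bigskip
\begin{center}{\large\bf Appendix}\end{center}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

\noindent Constants $C,c>0$ do not depend on $k$. We write $\|\cdot\|$ for the operator or Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\circ$ for the entrywise product. Since $\av{m^2}\le K$ and $E\av{Z^2}=\sigma^2$, the expected fraction of points with $(m_x,Z_x)\notin[-L,L]^2$ is at most $(K+\sigma^2)/L^2$. We refer to this as \emph{tightness}. The covariance matrix $\Gamma$ of $Z$ has eigenvalues $Ns_S^2$, so $\|\Gamma\|\le K/\alpha_k$.

We use four standard facts. In (F2) and (F3), $Z$ is centred Gaussian with covariance $\Gamma$, and the functions are smooth with bounded gradients.
\begin{description}
\item[(F1)] (Lindeberg's method; see Chatterjee (2006).) If $|\partial^3F/\partial b_S^3|\le C$ for all $S$, then replacing the $\xi_S$ by standard normal variables changes $EF(b)$ by $O(\sum_Ss_S^3)=O(q^{-1/2})$.
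\item[(F2)] (Pisier (1986).) $E|F(Z)-EF(Z)|^4\le C\|\Gamma\|^2E\|\nabla F(Z)\|^4$.
\item[(F3)] (Houdr\'e and P\'erez-Abreu (1995).) Let $Z^\theta=\theta Z+(1-\theta^2)^{1/2}\tilde Z$, with $\tilde Z$ an independent copy of $Z$. Then
\[
\mathrm{Cov}\{F_1(Z),F_2(Z)\}=\int_0^1E\{\nabla F_1(Z^\theta)'\,\Gamma\,\nabla F_2(Z)\}\,d\theta .
\]
\item[(F4)] (McDiarmid (1998).) Under a product measure on $N$ coordinates, let $A$ have probability at least $1/2$. The points that differ from every point of $A$ in more than $\theta N$ coordinates have probability at most $2\exp(-\theta^2N/2)$.
\end{description}

\pf{1. Two lemmas}
The leverages lie in $[0,1]$, sum to $q$, and do not change when $d$ is multiplied by a constant. Also $h_x=\partial\log|X'DX|/\partial\log d_x$.

\begin{lemma}\label{det}
{\rm(a)} $\sum_x|h_x(d)-h_x(\tilde d)|\le2\sum_x\min\{1,|\log(d_x/\tilde d_x)|\}$.

{\rm(b)} If $\mathbf p$ is positive and $d_x=p_xw_x$, then
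\[
\log\eff(\mathbf p)\le-\tfrac12\Big\{\sum_x|h_x(d)/q-p_x|\Big\}^2 .
\]

{\rm(c)} Let $0<u_x<1$, $o_x=u_x/(1-u_x)$ and $\Theta=\diag(u)$. Then $R=(P+\Theta-I)^{-1}$ exists, and $h_x(o)=u_x+u_x(1-u_x)R_{xx}$.
\end{lemma}

\noindent\emph{Proof.} (a) We have $\partial h_y/\partial\log d_x=1_{\{x=y\}}h_x-H_{xy}^2$. So raising $d_x$ raises $h_x$ by at most $\min\{1,|\Delta\log d_x|\}$ and lowers the other leverages by the same total. Now change the coordinates one at a time.

(b) By the Cauchy--Binet formula, $\log|X'DX|$ is convex in $\log d$. Let $p_x^+=h_x/q$, which is one step of the multiplicative algorithm. Then $\log\phi(\mathbf p^+)-\log\phi(\mathbf p)\ge\sum_xp_x^+\log(p_x^+/p_x)$, and Pinsker's inequality applies.

(c) The matrix $P+\Theta-I$ is the sum of $P-I/2$, which is half an orthogonal matrix, and $\Theta-I/2$, which has norm below $1/2$. So it is invertible. Let $O=\diag(o)$ and $J=\Theta+(I-\Theta)R\Theta$. If $Py=y$, then $R\Theta y=y$, so $Jy=y$. If $y=O^{-1}z$ with $Pz=0$, then $\Theta y=(I-\Theta)z$ and $R\Theta y=-z$, so $Jy=0$. These two properties characterize $X(X'OX)^{-1}X'O$, which has the same diagonal as $H(o)$. \hfill$\Box$

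\begin{lemma}\label{lln}
Assume {\rm(A1)}, {\rm(A2)} and $\alpha_k\to\alpha\in(0,1)$. Let $g$ be bounded and continuous, and put $\bar g(m)=Eg(m,\sigma G)$. Let $V\subseteq\mathbb R^N$ be a nonrandom subspace of dimension $o(N)$. Let $f$ be a random vector, which may depend on $b$, with $\max_x|f_x|\le C$. Suppose that the distance from $f$ to $V$ in the norm $\av{f^2}^{1/2}$ tends to zero in probability. Then
\[
\big\langle f_x^2\{g(m_x,Z_x)-\bar g(m_x)\}\big\rangle\to0\quad\text{in probability}.
\]
In particular, this holds for $f\equiv1$.
\end{lemma}

\noindent\emph{Proof.} By tightness we may take $g$ smooth with compact support. Fix $\delta>0$. Among the vectors bounded by $C$ and within $\delta$ of $V$, choose a maximal $3\delta$-separated set. Its projections on $V$ are $\delta$-separated, so it has at most $(1+2C/\delta)^{\dim V}=e^{o(N)}$ elements.

For an element $f$ of this set, let $F(b)=\av{f_x^2g(m_x,Z_x)}$. Parseval's identity gives $|F(b)-F(\tilde b)|\le C\|b-\tilde b\|$. By (F1), $EF(b)-\av{f^2\bar g(m)}\to0$ uniformly in $f$.

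Let $b_S^L=b_S1_{\{|\xi_S|\le L\}}$, with $L$ so large that $E\|b-b^L\|^2\le\delta^4$. Two values of $b^L$ that differ in at most $\theta N$ coordinates are at distance at most $2L(K\theta/\alpha_k)^{1/2}$. This is below $\delta$ for a small fixed $\theta$. By (F4), $F(b^L)$ is within $C\delta$ of its median except with probability $4\exp(-\theta^2N/2)$. As $F$ is bounded, the median is within $C\delta+o(1)$ of $EF(b)$.

Take a union bound over the separated set, and note that $\|b-b^L\|\le\delta$ with probability at least $1-\delta^2$. The average in the lemma is then at most $C\delta$ in absolute value with probability at least $1-\delta^2-o(1)$. Since $C$ does not depend on $\delta$, the lemma follows. \hfill$\Box$

\pf{2. Proof of Theorem \ref{lev}}
{\bf(1)} \emph{Smoothing.} Choose $g_j$ such that $\log g_j$ is smooth with compact support and converges to $\log g$ locally uniformly. Let $t_j$ correspond to $g_j$. The left side of the equation defining $t$ is strictly decreasing in $t$. Hence bounded convergence shows that $t$ is continuous and that $t_j\to t$ locally uniformly. By tightness and Lemma \ref{det}(a), it suffices to treat each $g_j$.

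So assume that $\log g$ is smooth with compact support. The solution $t$ is monotone in $g$ and scales with $g$, so $\log t$ is bounded and Lipschitz. Put $u_x=d_x/\{d_x+t(m_x)\}$. There is $\delta>0$ such that $\alpha$ and all the $u_x$ lie in $[\delta,1-\delta]$. As a function of $Z_x$, each $u_x$ has three uniformly bounded derivatives.

\smallskip\noindent{\bf(2)} \emph{Removing the factor $t(m_x)$.} Let $o_x=u_x/(1-u_x)=d_x/t(m_x)$, $O=\diag(o)$ and $Q=\diag\{t(m_x)^{1/2}\}$. By (\ref{pars}) and (A1),
\[
\|QP-PQ\|_F^2\le C\sum_{x,y}(m_x-m_y)^2P_{xy}^2=2Cq\sum_S\mu_S^2\{1-r(S)\}=o(N).
\]
We have $H(d)=O^{1/2}QPA$, where $A=X(X'DX)^{-1}X'D^{1/2}$ has norm at most $(\min_xd_x)^{-1/2}$. Also $\{I-H(o)\}O^{1/2}P=0$. Therefore
\[
\{I-H(o)\}H(d)=\{I-H(o)\}O^{1/2}(QP-PQ)A .
\]
The two projections have the same rank, so
\[
\|H(d)-H(o)\|_F^2=2\|\{I-H(o)\}H(d)\|_F^2=o(N).
\]
It remains to prove that $\av{|h_x(o)-u_x|}\to0$. If $\sigma=0$, then $u_x\equiv\alpha$ and $h_x(o)\equiv\alpha_k$, and we are done. Otherwise, by Lemma \ref{det}(c), it suffices to show that $E\av{R_{xx}^2}\to0$.

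\smallskip\noindent{\bf(3)} \emph{An analytic family.} Let $\Delta=\diag(u_x-\alpha)$ and $R(\zeta)=\{P-(1-\alpha)I+\zeta\Delta\}^{-1}$, so that $R=R(1)$. If the complex number $\zeta$ is within $\delta/2$ of $[0,1]$, then $|\alpha+\zeta\Delta_{xx}-1/2|\le(1-\delta)/2$. The decomposition in the proof of Lemma \ref{det}(c) then gives $\|R(\zeta)\|\le2/\delta$.

It follows that the first three derivatives of $R$ with respect to any $b_S$ are bounded in operator norm. By (F1) we may assume that $b$ is Gaussian. Then $E\Delta=0$, by the definition of $t$. Near $\zeta=0$,
\begin{equation}\label{series}
R(\zeta)=\sum_{n\ge0}(-\zeta)^nT_n,\qquad T_n=B(\Delta B)^n,\qquad B=\frac{P-\alpha I}{\alpha(1-\alpha)} .
\end{equation}

\smallskip\noindent{\bf(4)} \emph{The entries of $T_n$ are small.} For a random matrix $A$ write
\[
|A|_j=\Big(N^{-1}E\sum_{x,y}|A_{xy}|^j\Big)^{1/j}.
\]
If $\|A\|\le C$, then $|A|_4^4\le C^2|A|_2^2\le C^4$. We prove by induction that $|T_n|_4\to0$ for each $n$. Constants may depend on $n$, and $\|T_n\|\le C$.

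For $n=0$, (\ref{pars}) gives
\[
|B|_4^4=\frac{(\alpha_k-\alpha)^4+\alpha_k^3\gamma}{\{\alpha(1-\alpha)\}^4}\to0 .
\]
For $n\ge1$, let $\dot\Delta=\diag(\partial u_x/\partial Z_x)$. Then
\begin{equation}\label{der}
\frac{\partial(T_n)_{xy}}{\partial Z_z}=\dot\Delta_{zz}\sum_{i+j=n-1}(T_i)_{xz}(T_j)_{zy}.
\end{equation}
Hence $\|\nabla(T_n)_{xy}\|^2\le C\sum_{i+j=n-1}\{(T_i\circ T_i)(T_j\circ T_j)\}_{xy}$. Apply (F2), sum over $x$ and $y$, and use $\|T_j\circ T_j\|\le\|T_j\|^2$. This gives
\[
|T_n-ET_n|_4^4\le\frac CN\sum_{i<n}E\|T_i\circ T_i\|_F^2=C\sum_{i<n}|T_i|_4^4\to0 .
\]
For the mean we have $ET_n=B\,E(\Delta T_{n-1})$, which is zero for $n=1$. For $n\ge2$, the $(x,y)$ entry of $E(\Delta T_{n-1})$ is $\mathrm{Cov}\{u_x,(T_{n-1})_{xy}\}$. So (F3) and (\ref{der}) give
\[
E(\Delta T_{n-1})=\sum_{i+j=n-2}\int_0^1E\big\{\dot\Delta(Z^\theta)\,(\Gamma\circ T_i)\,\dot\Delta\,T_j\big\}\,d\theta ,
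\]
where the factors without an argument are evaluated at $Z$. By the Cauchy--Schwarz inequality,
\[
|ET_n|_2\le C\sum_{i\le n-2}|\Gamma\circ T_i|_2\le C\sum_{i\le n-2}|\Gamma|_4|T_i|_4\to0,
\]
because $\|\Gamma\|$ is bounded. Thus $|ET_n|_4\to0$, which completes the induction.

\smallskip\noindent{\bf(5)} \emph{Conclusion.} The functions $F_k(\zeta)=E\av{R(\zeta)_{xx}^2}$ are analytic and uniformly bounded on a fixed connected neighbourhood of $[0,1]$. The $n$th Taylor coefficient of $F_k$ at zero has modulus at most $\sum_{i+j=n}|T_i|_4|T_j|_4$, which tends to zero. By Montel's theorem every subsequence has a locally uniform limit point, and each such limit vanishes identically. Hence $F_k(1)\to0$. \hfill$\Box$

\pf{3. Proofs of Theorem \ref{main} and Corollary \ref{emp}}
{\bf(1)} \emph{Part (i).} Write $\tau_x=\tau(m_x)$ and $\psi_x=(1-w_x/\tau_x)_+$. Let
\[
d_x=w_x(\pi_x+\epsilon\alpha)=(w_x-\tau_x)_++\epsilon\alpha w_x .
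\]
This is a continuous positive function of $(m_x,Z_x)$, so Theorem \ref{lev} applies. For $w>0$,
\[
\frac{(w-\tau)_+}{(w-\tau)_++\tau}=\Big(1-\frac\tau w\Big)_+ .
\]
Therefore (\ref{level}) implies $t(m)\ge\tau(m)$, and $d_x+t(m_x)\ge\max(w_x,\tau_x)$. With $e_x=h_x(d)-d_x/\{d_x+t(m_x)\}$ we obtain
\[
\frac{h_x(d)}{\pi_x+\epsilon\alpha}\le1-\psi_x+\frac{|e_x|}{\epsilon\alpha},\qquad\av{|e|}=o_P(1).
\]
Let $\mathbf p^*$ be D-optimal and put $\pi_x^*=qp_x^*\in[0,1]$. Let $M=X'DX/N$ and $M^*=X'\diag(w_x\pi_x^*)X/N$, and let $a_1,\dots,a_q>0$ be the eigenvalues of $M^{-1}M^*$. Since $p_x^*\le1/q$,
\begin{equation}\label{trace}
\frac1q\sum_ia_i=\sum_x\frac{p_x^*h_x(d)}{\pi_x+\epsilon\alpha}\le1-\sum_xp_x^*\psi_x+o_P(1).
\end{equation}
This and all later bounds are uniform in $\mathbf p^*$.

We have $\phi(\mathbf p^*)=|M^*|^{1/q}/\alpha_k$ and $\phi(\mathbf p^\epsilon)=|M|^{1/q}/\av{\pi+\epsilon\alpha}$. By Lemma \ref{lln}, $\av\pi\to\alpha$ in probability. Thus
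\[
\log\eff(\mathbf p^\epsilon)=-\log(1+\epsilon)-\frac1q\sum_i\log a_i+o_P(1),
\]
and (\ref{trace}) yields
\begin{equation}\label{key}
\log\eff(\mathbf p^\epsilon)\ge-\log(1+\epsilon)+\sum_xp_x^*\psi_x+\frac1q\sum_i(a_i-1-\log a_i)-o_P(1).
\end{equation}
Both sums are nonnegative, which proves (i).

\smallskip\noindent{\bf(2)} \emph{Part (ii).} The left side of (\ref{key}) is at most zero. So each of the two nonnegative terms is at most $\epsilon+o_P(1)$. The first does not depend on $\epsilon$, and hence
\begin{equation}\label{off}
\sum_xp_x^*\psi_x\to0\quad\text{in probability}.
\end{equation}
Next, $a-1-\log a\ge(a-1)^2/\{2(1+a)\}$. The Cauchy--Schwarz inequality and (\ref{trace}) give $q^{-1}\sum_i|a_i-1|\le2\sqrt\epsilon+o_P(1)$. For $\epsilon\le1$, both $\|M\|$ and $\|M^*\|$ are at most $2\sup\nu$. The trace norm of $M^*-M$ is at most $\|M\|\sum_i|a_i-1|$. Therefore
\[
q^{-1}\|M^*-M\|_F^2\le C\sqrt\epsilon+o_P(1),
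\]
with $C$ free of $\epsilon$.

Let $f_x=w_x(\pi_x^*-\pi_x)$ and $\hat f(U)=\av{f\chi_U}$. The matrix $X'\diag(f)X/N$ has entries $\hat f(ST)$ for $S,T\in\M$, and it differs from $M^*-M$ by $O(\epsilon)$ in operator norm. Since $\epsilon$ is arbitrary,
\[
\sum_Ur(U)\hat f(U)^2=q^{-1}\|X'\diag(f)X/N\|_F^2\to0\quad\text{in probability}.
\]
Let $V$ be the span of the $\chi_U$ with $r(U)<\alpha_k/2$. The last display shows that the distance from $f$ to $V$ tends to zero in probability. By (\ref{pars}) and Chebyshev's inequality, $\dim V\le4\gamma N/\alpha_k=o(N)$.

Where $\psi_x>0$ we have $\pi_x=0$, and so $f_x^2\le C\pi_x^*$. Thus (\ref{off}) gives $\av{f^2\psi}\to0$. Lemma \ref{lln} now gives $\av{f_x^2\bar\psi(m_x)}\to0$, where
\[
\bar\psi(m)=E\{1-\nu(m+\sigma G)/\tau(m)\}_+ .
\]
This function is continuous. It is positive because $\sigma>0$ and $\inf\nu=0$. By tightness, $\bar\psi(m_x)$ and $w_x$ are bounded away from zero outside an arbitrarily small fraction of the points. Hence $\av{|\pi^*-\pi|}\to0$ in probability, which is (ii).

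\smallskip\noindent{\bf(3)} \emph{The corollary.} Lemma \ref{lln} and monotonicity in $\tau$ give $\hat\tau\to\tau=\tau(\beta_0)$ in probability. Replacing $\tau$ by $\hat\tau$ changes each $\pi_x$ by at most $|\hat\tau-\tau|/\min(\hat\tau,\tau)$. So it changes each $p_x^\epsilon$ by a factor $1+o_P(1)$, uniformly in $x$. Both conclusions are preserved. \hfill$\Box$

\pf{4. Proof of Theorem \ref{nec}}
Here constants do not depend on $\sigma$ either, and $o(1)$ refers to $k\to\infty$ with $\sigma$ fixed. Write $Z_x=\sigma G_x$, so that $EG_xG_y=\rho(xy)$. Put $L=\log(1/\sigma)$ and $\epsilon=\sigma^5$. For small $\sigma$, $\Pr(|G|>L)\le\epsilon$.

We have $v=2+2\cosh(\sigma G)$ and $Ev=4+\sigma^2+O(\sigma^4)$. In (\ref{level}) the positive part matters only when $|G|\ge c/\sigma$. Hence $\tau=(1-\alpha)/(4+\sigma^2)+O(\sigma^4)$, and
\[
\pi_x=\alpha-\tfrac14(1-\alpha)\sigma^2(G_x^2-1)+O(\sigma^4L^4)\qquad\text{if }|G_x|\le L .
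\]
Let $u_x=\pi_x$ if $|G_x|\le L$, and $u_x=\alpha$ otherwise. Define $o$ and $R$ as in Lemma \ref{det}(c). Then $\Delta=\diag(u_x-\alpha)$ has norm $O(\sigma^2L^2)$, and (\ref{series}) gives $R=B-B\Delta B+O(\sigma^4L^4)$ in operator norm. Since $B_{xx}\to0$,
\[
E\Big|R_{xx}-\frac{\sigma^2Y_x}{4(1-\alpha)}\Big|\le C\sigma^4L^4+o(1),\qquad Y_x=\sum_{y\ne x}\rho(xy)^2(G_y^2-1).
\]

By (\ref{pars}), the matrix with entries $\rho(xy)^2$ has eigenvectors $\chi_U$ and eigenvalues $1+\lambda_U=r(U)/\alpha_k\ge0$. Averaged over $U$, the $\lambda_U$ have mean $0$ and mean square $\gamma/\alpha_k$. Also $|\lambda_U|\le1/\alpha_k$. Thus the average of $(\lambda_U)_+$, which is half that of $|\lambda_U|$, is at least $\gamma/2$. Since $\mathrm{Cov}(G_y^2,G_z^2)=2\rho(yz)^2$,
\[
EY_x^2=\frac2N\sum_U\lambda_U^2(1+\lambda_U)\ge\frac2N\sum_U(\lambda_U)_+^2\ge\frac{\gamma^2}2 .
\]
A centred Gaussian quadratic form satisfies $EY^4\le15(EY^2)^2$. So H\"older's inequality gives $E|Y_x|\ge c\gamma$. By Lemma \ref{det}(c), $E\av{|h(o)-u|}\ge c\sigma^2$ for small $\sigma$ and large $k$.

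Let $d_x=w_x(\pi_x+\epsilon\alpha)$. If $|G_x|\le L$, then $d_x=\tau o_x\{1+O(\epsilon)\}$. Lemma \ref{det}(a) gives $E\av{|h(d)-h(o)|}=O(\epsilon)$. Lemma \ref{lln} gives $E\av{|q\mathbf p^\epsilon-u|}=O(\epsilon)+o(1)$. Therefore
\[
E\sum_x|h_x(d)/q-p_x^\epsilon|\ge c\sigma^2 .
\]
The sum is at most $2$, so it exceeds $c\sigma^2/2$ with probability at least $c\sigma^2/4$. On that event, Lemma \ref{det}(b) gives $\log\eff(\mathbf p^\epsilon)\le-c^2\sigma^4/8$. For small $\sigma$ this is below $-2\epsilon$, so (i) fails.

Finally, (ii) would imply (i). Indeed, the design $\tilde{\mathbf p}=(\mathbf p^*+\epsilon\mathbf p_u)/(1+\epsilon)$ has efficiency at least $1/(1+\epsilon)$. Under (ii), $\sum_x|\tilde p_x-p_x^\epsilon|\to0$ in probability. Both designs have all proportions at least $c\epsilon/N$. Hence
\[
|\log\phi(\tilde{\mathbf p})-\log\phi(\mathbf p^\epsilon)|\le q^{-1}\sum_x|\log(\tilde p_x/p_x^\epsilon)|\to0\quad\text{in probability}.
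\]
So (ii) fails as well. \hfill$\Box$

\pf{5. Proof of Theorem \ref{unif}}
Put $\Psi(d)=q^{-1}\log|X'DX/N|$. The expression minimized in $\Lambda(Y)$ is convex in $\log t$, with derivative $\alpha-E\{Y/(Y+t)\}$. So the minimizer is the $t$ of Theorem \ref{lev}.

Let $g_0$ and $g_1$ be bounded, continuous and positive, with $\log(g_1/g_0)$ bounded. Put $g_s=g_0^{1-s}g_1^s$ for $0\le s\le1$, with corresponding $d^s$ and $t_s$. Then
\[
\frac{d}{ds}\Psi(d^s)=\frac1{\alpha_k}\Big\langle h_x(d^s)\log\frac{d_x^1}{d_x^0}\Big\rangle,\qquad
\frac d{ds}\Lambda(g_s)=\frac1\alpha E\Big\{\frac{g_s}{g_s+t_s}\log\frac{g_1}{g_0}\Big\},
\]
where in the second identity the functions are evaluated at $(m,\sigma G)$. Theorem \ref{lev}, Lemma \ref{lln} and bounded convergence give
\begin{equation}\label{path}
\Psi(d^1)-\Psi(d^0)=\big\langle\Lambda\{g_1(m_x,\sigma G)\}-\Lambda\{g_0(m_x,\sigma G)\}\big\rangle+o_P(1).
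\end{equation}

Take $g_0=w$ and $g_1=(w-\tau)_++\epsilon\alpha w$. For $Y=(w-\tau)_+$ the minimizer is $t=\tau$, so $\Lambda(Y)=\Lambda_*+\log\alpha$. By monotonicity, $\Lambda(g_1)\ge\Lambda(Y)$. Since $g_1+\tau\le(1+\epsilon\alpha)\max(w,\tau)$, also $\Lambda(g_1)\le\Lambda(Y)+\epsilon$. Now $\log\phi(\mathbf p_u)=\Psi(d^0)$ and $\log\phi(\mathbf p^\epsilon)=\Psi(d^1)-\log\av{\pi+\epsilon\alpha}$. Therefore
\[
\log\phi(\mathbf p^\epsilon)-\log\phi(\mathbf p_u)=\av{\Lambda_*(m_x)-\Lambda_u(m_x)}+O(\epsilon)+o_P(1).
\]
The first claim follows from Theorem \ref{main}(i), as $\epsilon$ is arbitrary.

For the second claim, take $t=\tau/\alpha$ in $\Lambda(w)$. By (\ref{level}), $E\{\tau/\max(w,\tau)\}=1-\alpha$. Hence
\[
\alpha(\Lambda_u-\Lambda_*)\le E\log\frac{\alpha w+\tau}{\max(w,\tau)}\le E\frac{\alpha w+\tau}{\max(w,\tau)}-1=-\alpha E\Big(1-\frac w\tau\Big)_+ .
\]

For the last claim, apply (\ref{path}) with $g_0=1$ and $g_1=\max(w,\delta)$. Replacing $g_1$ by $w$ changes $\Psi$ by at most $\alpha_k^{-1}\av{\{\log(\delta/w_x)\}_+}$, and changes $\Lambda$ by at most $\alpha^{-1}E\{\log(\delta/w)\}_+$. The $Z_x$ are uniformly sub-Gaussian, so $E(\log w_x)^2\le C$ by (\ref{link}). Both changes therefore tend to zero in mean as $\delta\to0$, uniformly in $k$. This gives the limit of $\log\phi(\mathbf p_u)$, and the first claim gives that of $\log\max\phi$. \hfill$\Box$

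\pf{6. Proof of Theorem \ref{order}}
By passing to subsequences we may assume that $\alpha_k\to\alpha\in[0,1]$.

\smallskip\noindent{\bf(1)} Suppose $\alpha>0$. The value $\rho(z)$ depends only on the number $j$ of negative coordinates of $z$, and $\alpha_k\sum_z\rho(z)^2=1$. So $\rho(z)^2\le1/(\alpha_kk)$ for $0<j<k$. For $j=k$, $|\rho(z)|=\binom{k-1}\ell/q=O(k^{-1/2})$. By (\ref{pars}), $\gamma\le\max_{z\ne\mathbf 1}\rho(z)^2\to0$.

\smallskip\noindent{\bf(2)} Suppose $\alpha=0$. Then $\theta=1-2\ell/k$ is eventually positive, and $k\theta^2\to\infty$. If $\ell$ is bounded, then with probability tending to one $S_1,S_2,S_3$ are disjoint and of order $\ell$, so that $S_1S_2S_3\notin\M$. We may therefore assume that $\ell\to\infty$.

Put $\theta_i=1-2|S_i|/k\ge\theta$. For $j\le\ell$ we have $\binom k{j-1}/\binom kj\le(1-\theta)/(1+\theta)$. This implies $E(\theta_i-\theta)\le(1-\theta)/(k\theta)$. By Markov's inequality, with probability tending to one, all three $\theta_i$ are at most $\theta+\theta(1-\theta)/6$. In that case
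\[
\theta_1\theta_2\theta_3\le\theta^3+\theta(1-\theta)/2\le\theta-\theta(1-\theta)/2 .
\]
Given the $\theta_i$, the variable $Y=k-2|S_1S_2S_3|$ is a sum of $k$ signs, each with mean $\theta_1\theta_2\theta_3$. Any two of them have covariance
\[
\prod_i\frac{k\theta_i^2-1}{k-1}-\prod_i\theta_i^2\le0
\]
once $k\theta^2\ge1$. So the conditional variance of $Y$ is at most $k(1-\theta^6)\le6k(1-\theta)$. Chebyshev's inequality gives
\[
\Pr(S_1S_2S_3\in\M)=\Pr(Y\ge k\theta)\le\frac{12}{\ell\theta^2}+o(1).
\]
Since $\ell\theta^2\ge\min(\ell,k\theta^2)/4\to\infty$, we obtain $\gamma\to0$.

\smallskip\noindent{\bf(3)} Let $T$ be uniform among all $N$ effects. The probability that exactly one of $T$ and $TS$ lies in $\M$ is $2\alpha_k\{1-r(S)\}$. Given $T\cap S$, this event requires $|T\setminus S|$ to take one of at most $\big||S|-2|T\cap S|\big|$ values. Each value has probability at most $(k-|S|)^{-1/2}$, and the expected number of values is at most $|S|^{1/2}$. \hfill$\Box$

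\pf{7. Proof of Theorem \ref{few}}
Since $1/q\le\gamma+\alpha_k$, we have $q\to\infty$. For a bounded continuous function $g$, let $M_g=X'\diag\{g(\eta_x)\}X/N$ and $\bar g=Eg(\beta_0+\sigma G)$. The matrix $X/\sqrt N$ has orthonormal columns, and its rows have squared length $\alpha_k$. So Jensen's inequality, applied in an eigenbasis of $M_g$, gives
\begin{equation}\label{jensen}
q^{-1}\tr F(M_g)\le\av{F\{g(\eta_x)\}}\qquad\text{for convex }F .
\end{equation}

Suppose first that $g$ is smooth with compact support. By (F1) and (F3),
\[
\big|E\{g(\eta_x)-\bar g\}\{g(\eta_y)-\bar g\}\big|\le C|\Gamma_{xy}|+o(1)
\]
uniformly in $x$ and $y$. Hence
\[
q^{-1}E\|M_g-\bar gI\|_F^2\le C\alpha_k\sum_z\rho(z)^2|\Gamma_{\mathbf 1z}|+o(1)\le C(\gamma+\alpha_k)^{1/2}\Big(q\sum_Ss_S^4\Big)^{1/2}+o(1).
\]
This tends to zero, because $q\sum_Ss_S^4\le K\sigma^2$. By (\ref{jensen}) with $F(a)=a^2$ and tightness, the conclusion extends to every bounded continuous $g$. In particular, $\av{g(\eta)}=q^{-1}\tr M_g\to\bar g$ in probability.

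If also $g\ge c\nu$, apply (\ref{jensen}) with the convex function $F(a)=\{\log\min(a,1)\}^2$. The right side has bounded expectation. So small eigenvalues contribute negligibly to $q^{-1}\log|M_g|$, and $|M_g|^{1/q}\to\bar g$ in probability.

The choice $g=\nu$ gives the limit of $\phi(\mathbf p_u)$. Now let $w=\nu(\beta_0+\sigma G)$ and $\pi=(1-\tau/w)_+$. The criterion of the design in the theorem tends to $E\{w(\pi+\epsilon)\}/E(\pi+\epsilon)$. This exceeds $\tau$ for small $\epsilon$, since $E\pi>0$ and $w>\tau$ whenever $\pi>0$. Finally, every design satisfies $\phi(\mathbf p)\le q^{-1}\tr\{X'\diag(p_xw_x)X\}\le\sup\nu$. \hfill$\Box$

\bigskip\noindent{\large\bf References}
\begin{description}
\item Anderson, G. W. and Farrell, B. (2014). Asymptotically liberating sequences of random unitary matrices. {\em Advances in Mathematics}, {\bf 255}, 381--413.

\item Chatterjee, S. (2006). A generalization of the Lindeberg principle. {\em Annals of Probability}, {\bf 34}, 2061--2076.

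\item Chernoff, H. (1953). Locally optimal designs for estimating parameters. {\em Annals of Mathematical Statistics}, {\bf 24}, 586--602.

\item Couillet, R., Pascal, F. and Silverstein, J. W. (2015). The random matrix regime of Maronna's M-estimator with elliptically distributed samples. {\em Journal of Multivariate Analysis}, {\bf 139}, 56--78.

\item Dudeja, R. and Bakhshizadeh, M. (2022). Universality of linearized message passing for phase retrieval with structured sensing matrices. arXiv:2008.10503.

\item Farrell, B. (2011). Limiting empirical singular value distribution of restrictions of discrete Fourier transform matrices. {\em Journal of Fourier Analysis and Applications}, {\bf 17}, 733--753.

\item Houdr\'e, C. and P\'erez-Abreu, V. (1995). Covariance identities and inequalities for functionals on Wiener and Poisson spaces. {\em Annals of Probability}, {\bf 23}, 400--419.

\item Kunisky, D. (2023). Generic MANOVA limit theorems for products of projections. arXiv:2301.09543.

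\item Mandal, A., Yang, J. and Majumdar, D. (2010). Optimal designs for two-level factorial experiments with binary response. arXiv:1003.1557. Published as Yang, Mandal and Majumdar (2012), {\em Statistica Sinica}, {\bf 22}, 885--907.

\item McDiarmid, C. (1998). Concentration. In {\em Probabilistic Methods for Algorithmic Discrete Mathematics}, Springer, Berlin, 195--248.

\item Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. In {\em Probability and Analysis}, Lecture Notes in Mathematics {\bf 1206}, Springer, Berlin, 167--241.

\item Radloff, M. and Schwabe, R. (2023). D-optimal and nearly D-optimal exact designs for binary response on the ball. arXiv:2301.02859.

\item Shannon, C. E. (1949). Communication in the presence of noise. {\em Proceedings of the IRE}, {\bf 37}, 10--21.

\item Tong, L., Volkmer, H. W. and Yang, J. (2014). Analytic solutions for D-optimal factorial designs under generalized linear models. {\em Electronic Journal of Statistics}, {\bf 8}, 1322--1344.

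\item Tulino, A. M., Caire, G., Shamai, S. and Verd\'u, S. (2010). Capacity of channels with frequency-selective and time-selective fading. {\em IEEE Transactions on Information Theory}, {\bf 56}, 1187--1215.

\item Yang, J., Mandal, A. and Majumdar, D. (2016). Optimal designs for $2^k$ factorial experiments with binary response. {\em Statistica Sinica}, {\bf 26}, 385--411.

\item Yang, M., Zhang, B. and Huang, S. (2011). Optimal designs for generalized linear models with multiple design variables. {\em Statistica Sinica}, {\bf 21}, 1415--1430.
\end{description}

\end{document}
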